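\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}

\title{A Short Proof of Algebraic Convergence\\ for Adaptive State-Dependent Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a one-page proof of the convergence theorem of Engquist, Ren and Yang for derivative-free optimization by state-dependent diffusion. The proof uses two pointwise bounds on the instantaneous equilibrium and the ordinary Poincar\'e inequality for periodic functions. It needs no Muckenhoupt weights, no asymptotics of the normalizing constant, and no special functions. It also gives more than the original statement: the regularization $(1+t)^{-\alpha}$ leads to the faster rate $t^{-(1-\alpha)}$, in a stronger norm, for every $0<\alpha<1$ and with no assumption on the shape of the objective function.
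\end{abstract}

\noindent\textbf{Key words.} derivative-free optimization, adaptive diffusion, Fokker--Planck equation, Poincar\'e inequality, $\chi^2$ divergence

\smallskip
\noindent\textbf{AMS subject classifications.} 90C26, 60J60, 35Q84

\section{Introduction}

Noise that is slowly switched off can lead a search to the global minimum of a nonconvex function. In classical annealing, the noise level depends on time alone and decays logarithmically~\cite{CHS,GH}. Engquist, Ren and Yang obtained algebraic rates by letting it depend on the current objective value as well, first for a gradient method~\cite{ERY22} and then for a method with no drift at all~\cite{ERY}. Our purpose is to give a simpler proof of the main theorem of~\cite{ERY}.

Let $\Omega\subset\bbR^d$ be a cube of edge length $\ell_\Omega$, and let $f$ be an $\Omega$-periodic objective function whose minimum value $f_{\min}$ is known. In continuous time, the method of~\cite{ERY} is the diffusion
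\begin{equation}\label{EQ:SDE}
    dX_t=\sqrt{2D_\eps(X_t,t)}\,dW_t\,,
\end{equation}
where $W_t$ is a standard Brownian motion, $X_t$ is reduced periodically to $\Omega$, and
\begin{equation}\label{EQ:D}
    D_\eps(\bx,t):=\big(f(\bx)-f_{\min}\big)^\beta+\eps(t),\qquad \eps(t):=(1+t)^{-\alpha}\,.
\end{equation}
If $\eps$ were frozen, the density $u$ of $X_t$ would relax to an equilibrium $\bar u\propto 1/D_\eps$, which is largest where $f$ is smallest. The main theorem~\cite[Theorem~2.2]{ERY} says that $u$ keeps up with $\bar u$ as $\eps$ decreases, with an algebraically small error. We obtain it from the estimate
\[
    \Big(\int_\Omega \Big|\frac{u}{\bar u}-1\Big|^2\,\bar u\,d\bx\Big)^{1/2}\lesssim t^{-(1-\alpha)},\qquad 0<\alpha<1\,.
\]
The exponent has a simple meaning. The equilibrium changes at a relative rate of at most $\alpha/t$, the diffusion relaxes at a rate of order at least $t^{-\alpha}$, and the error is bounded by the quotient of the two.

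Several ideas used below come from earlier work. Following the $L^2$ norm of the density relative to a moving equilibrium is the approach to simulated annealing of Holley and Stroock~\cite{HS88} and of Holley, Kusuoka and Stroock~\cite{HKS}; see also~\cite{AM}, and~\cite{CMAK} for recent tracking estimates for Markov chains. Comparing two variances through a pointwise bound on the densities is the perturbation argument of~\cite{HS87}. For time-independent coefficients, the effect of a state-dependent diffusion on the spectral gap is studied in~\cite{LPRSS}, and decay of the $\chi^2$ divergence for driftless dynamics is proved in~\cite[Theorem~3.1]{ERY24}. The latter proof, like that of~\cite{ERY}, goes through a Poincar\'e inequality for Muckenhoupt weights. The only earlier proof that we know for the time-dependent problem~\eqref{EQ:SDE}--\eqref{EQ:D} is the original one. Our contribution is to observe that for this problem the classical annealing argument closes with no information about $f$: the dissipation is an \emph{unweighted} Dirichlet integral, and the normalizing constant of $\bar u$ cancels.

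Section~\ref{SEC:Theory} states and proves the theorem, and deduces convergence in probability. Section~\ref{SEC:Compare} compares the argument and its consequences with those of~\cite{ERY}, and Section~\ref{SEC:Concl} closes with a few remarks. Textbook background is recalled in Appendix~\ref{SEC:App}.

\section{Asymptotic Behavior via the Density Ratio}
\label{SEC:Theory}

The density of $X_t$ is the periodic solution of the Fokker--Planck equation
\begin{equation}\label{EQ:FP}
    \partial_t u=\Delta(D_\eps u),\qquad u(\cdot,0)=u_0,\qquad \int_\Omega u\,d\bx=1\,,
\end{equation}
where $u_0$ is any initial probability distribution. We assume throughout that $f$ is H\"older continuous. Then $D_\eps u$ is $\cC^2$ in $\bx$ and $\cC^1$ in $t$ for $t>0$ (see Appendix~\ref{SEC:App}), which justifies the differentiations below.

The instantaneous equilibrium $\bar u(\cdot,t)$ is the periodic solution of $\Delta(D_\eps\bar u)=0$ with unit mass. Periodic harmonic functions are constant, so
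\begin{equation}\label{EQ:ubar}
    \bar u=\frac{1}{Z D_\eps},\qquad Z(t):=\int_\Omega\frac{d\bx}{D_\eps(\bx,t)}\,.
\end{equation}
We measure the distance between the two densities by
\begin{equation}\label{EQ:chi}
    h:=\frac{u}{\bar u},\qquad \chi(t):=\Big(\int_\Omega (h-1)^2\,\bar u\,d\bx\Big)^{1/2}\,.
\end{equation}
The norm used in~\cite{ERY} is that of $L^2(\mu)$, with $d\mu=D_\eps(\bx,t)\,d\bx$, and the hypotheses there are the following.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $f$ is periodic and $\cC^2$, it has exactly one global minimizer $\bx_*\in\Omega$, and its other local minimum values are bounded away from $f_{\min}$.
\item\label{A2} For some $a>0$, $f-f_{\min}\le a|\bx-\bx_*|^2$ on a ball $\cB_r(\bx_*)\subset\Omega$.
\item\label{A3} For some $b>0$, $f-f_{\min}\ge b|\bx-\bx_*|^2$ on $\Omega$.
\end{enumerate}

\begin{remark}
We use these hypotheses only to locate the mass of $\bar u$ in Corollary~\ref{COR:Prob}. In the first assertion of the theorem, the set of global minimizers is arbitrary. Constants hidden in $\lesssim$ may depend on $f$, $\Omega$, $\alpha$, $\beta$ and $u_0$, but not on $t$.
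\end{remark}

The second assertion of the next theorem is~\cite[Theorem~2.2]{ERY}.

\begin{theorem}\label{THM:Main}
Let $f$ be periodic and H\"older continuous, let $\beta>0$, and let $0<\alpha<1$. There is $t_0>0$ such that, for all $t\ge t_0$,
\begin{equation}\label{EQ:Main}
    \|u-\bar u\|_{L^2(\mu)}\lesssim\chi(t)\lesssim t^{-(1-\alpha)}\,.
\end{equation}
In particular, if \ref{A1}--\ref{A3} hold, $\beta\ge\frac d2$ and $\alpha\in\big(0,\frac12\big]\cap\big(0,\frac{2\beta}{d+3\beta}\big)$, then
\begin{equation}\label{EQ:gamma}
    \|u-\bar u\|_{L^2(\mu)}\lesssim t^{-\gamma},\qquad \gamma=1-\Big(\frac{d}{2\beta}+\frac32\Big)\alpha>0\,.
\end{equation}
\end{theorem}

Because $\chi$ dominates the $L^1$ distance, the theorem gives convergence of $X_t$ in probability.

\begin{corollary}\label{COR:Prob}
Assume \ref{A1}--\ref{A3}, $\beta>d/2$ and $0<\alpha<1$, and put $\rho(t):=\eps(t)^{1/(2\beta)}$. For all large $t$, uniformly in $\delta>0$,
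\begin{equation}\label{EQ:Prob}
    \bbP\big(|X_t-\bx_*|>\delta\big)\lesssim\Big(\frac{\rho(t)}{\delta}\Big)^{2\beta-d}+t^{-(1-\alpha)}\,.
\end{equation}
For fixed $\delta$, this probability is therefore $O(t^{-\kappa})$ with $\kappa=\min\big(1-\alpha,(1-\frac{d}{2\beta})\alpha\big)$.
\end{corollary}

\subsection{Preliminaries on the Instantaneous Equilibrium}

The theorem requires two facts about $\bar u$, both consequences of $D_\eps\ge\eps$.

\begin{lemma}\label{LMMA:Pointwise}
For all $\bx\in\Omega$ and $t>0$,
\begin{equation}\label{EQ:Pointwise}
    \bar u\le\frac{1}{Z\eps},\qquad\quad |\partial_t\bar u|\le\frac{\alpha}{1+t}\,\bar u\,.
\end{equation}
\end{lemma}
\begin{proof}
The first bound is read off from~\eqref{EQ:ubar}. For the second, $\partial_tD_\eps=\eps'$ gives
\[
    \frac{\partial_t\bar u}{\bar u}=-\frac{Z'}{Z}-\frac{\eps'}{D_\eps}
    =\eps'\Big(\int_\Omega\frac{\bar u}{D_\eps}\,d\bx-\frac{1}{D_\eps}\Big)\,.
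\]
Both terms in the parentheses lie in $[0,1/\eps]$, and $|\eps'|/\eps=\alpha/(1+t)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{THM:Main} and Corollary~\ref{COR:Prob}}

Each bound in~\eqref{EQ:Pointwise} controls one term in the derivative of $\chi^2$.

\begin{lemma}\label{LMMA:Energy}
Let $\lambda:=(2\pi/\ell_\Omega)^2$. For $t>0$,
\begin{equation}\label{EQ:Energy}
    \frac{d}{dt}\chi^2\le-2\lambda\eps\,\chi^2+\frac{\alpha}{1+t}\,\big(\chi^2+2\chi\big)\,.
\end{equation}
\end{lemma}
\begin{proof}
Since $h=ZD_\eps u$, equation~\eqref{EQ:FP} reads $\partial_tu=Z^{-1}\Delta h$. The integrand of $\chi^2$ is $(u-\bar u)^2/\bar u$, whose time derivative is $2(h-1)\,\partial_tu+(1-h^2)\,\partial_t\bar u$. One integration by parts gives
\begin{equation}\label{EQ:Identity}
    \frac{d}{dt}\chi^2
    =-\underbrace{\frac2Z\int_\Omega|\nabla h|^2\,d\bx}_{T_1}
    +\underbrace{\int_\Omega(1-h^2)\,\partial_t\bar u\,d\bx}_{T_2}\,.
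\end{equation}

Let $m$ be the Lebesgue average of $h$ over $\Omega$. As $\int_\Omega(h-1)\bar u\,d\bx=0$, we have $\int_\Omega(h-m)^2\bar u\,d\bx=\chi^2+(1-m)^2$. The first bound in~\eqref{EQ:Pointwise} and the ordinary Poincar\'e inequality~\eqref{EQ:Poincare} then yield
\begin{equation}\label{EQ:Gap}
    \chi^2\le\int_\Omega(h-m)^2\,\bar u\,d\bx
    \le\frac{1}{Z\eps}\int_\Omega(h-m)^2\,d\bx
    \le\frac{1}{\lambda Z\eps}\int_\Omega|\nabla h|^2\,d\bx=\frac{T_1}{2\lambda\eps}\,.
\end{equation}
The second bound in~\eqref{EQ:Pointwise} and the Cauchy--Schwarz inequality yield
\[
    T_2\le\frac{\alpha}{1+t}\int_\Omega\Big((h-1)^2+2|h-1|\Big)\,\bar u\,d\bx
    \le\frac{\alpha}{1+t}\,\big(\chi^2+2\chi\big)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Main}]
Put $\tau:=(1+t)\,\eps=(1+t)^{1-\alpha}$ and $y:=\tau\chi$. Since $\alpha<1$, we can choose $t_0\ge1$ with $\lambda\tau\ge2$ for all $t\ge t_0$. For such $t$, Lemma~\ref{LMMA:Energy} gives
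\[
    (1+t)\,\frac{d}{dt}y^2\le(2-\alpha-2\lambda\tau)\,y^2+2\alpha\tau y\le\tau y\,(2\alpha-\lambda y)\,.
\]
Thus $y$ decreases whenever it exceeds $2\alpha/\lambda$. It follows that $y(t)\le\max\{y(t_0),2\alpha/\lambda\}$ for $t\ge t_0$, that is, $\chi\lesssim t^{-(1-\alpha)}$. Moreover $D_\eps\bar u=1/Z$, and $Z$ increases with $t$, so
\[
    \|u-\bar u\|_{L^2(\mu)}^2=\int_\Omega(h-1)^2\,\bar u^2D_\eps\,d\bx=\frac{\chi^2}{Z(t)}\le\frac{\chi^2}{Z(0)}\,.
\]
This proves~\eqref{EQ:Main}. Estimate~\eqref{EQ:gamma} follows because $\gamma<1-\alpha$.
\end{proof}

The shape of $f$ enters only now.

\begin{proof}[Proof of Corollary~\ref{COR:Prob}]
Once $\rho\le r$, assumption~\ref{A2} gives $D_\eps\le(a^\beta+1)\rho^{2\beta}$ on $\cB_\rho(\bx_*)$. Hence
\begin{equation}\label{EQ:Z}
    Z\gtrsim\rho^{\,d-2\beta}\,.
\end{equation}
By~\ref{A3} and $2\beta>d$,
\[
    \int_{\Omega\setminus\cB_\delta(\bx_*)}\bar u\,d\bx
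    \le\frac{1}{Zb^\beta}\int_{|\mathbf z|\ge\delta}\frac{d\mathbf z}{|\mathbf z|^{2\beta}}
    \lesssim\Big(\frac\rho\delta\Big)^{2\beta-d}\,.
\]
Replacing $\bar u$ by $u$ changes the left side by at most $\int_\Omega|h-1|\,\bar u\,d\bx\le\chi\lesssim t^{-(1-\alpha)}$.
\end{proof}

\begin{remark}
The borderline case $\beta=d/2$ is similar. On the annulus $\rho<|\bx-\bx_*|<r$ we have $D_\eps\le(a^\beta+1)|\bx-\bx_*|^d$, so $Z\gtrsim\log(r/\rho)\gtrsim\log t$ for large $t$. Outside $\cB_\delta(\bx_*)$ we have $\bar u\le(Zb^\beta\delta^d)^{-1}$. For fixed $\delta$ this gives $\bbP(|X_t-\bx_*|>\delta)=O(1/\log t)$, as in~\cite[Remark~2.4]{ERY}.
\end{remark}

\section{Revisiting the Analysis in \texorpdfstring{\cite{ERY}}{Engquist--Ren--Yang}}
\label{SEC:Compare}

The original proof is also an energy estimate, carried out for $s(t)=\|u-\bar u\|_{L^2(\mu)}$. It has three components that are absent from Section~\ref{SEC:Theory}.

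The first is the weighted Poincar\'e inequality of P\'erez and Rela~\cite{PR}. In~\cite[Lemma~2.8]{ERY}, one factor of $\eps$ is spent to insert the weight $1/D_\eps$ into the Dirichlet integral, and a second to bound the Muckenhoupt constant of that weight. The resulting relaxation rate $\eps^2$ is the source of the restriction $\alpha\le1/2$. In~\eqref{EQ:Gap} the weight is instead removed from the variance, which costs a single factor of $\eps$.

The second is the growth estimate for $Z$ in~\cite[Lemma~2.5]{ERY}, which offsets a factor $\eps^{-3/2}$ in the forcing term and brings $d$ and $\beta$ into the exponent $\gamma$. For the density ratio, $Z$ cancels in~\eqref{EQ:Gap}, and the forcing term involves only $\eps'/\eps$. As a result, inequality~\eqref{EQ:Energy} contains none of $Z$, $f$, $\beta$ and $d$.

The third is the explicit solution of a comparison equation through incomplete gamma functions, followed by their asymptotics and a separate calculation at $\alpha=1/2$. Here the sign of one derivative handles every $\alpha$. This also settles a delicate point at $\alpha=1/2$. The comparison function of~\cite{ERY} then contains a multiple of $t^{-C}$, with $C$ coming from the weighted Poincar\'e inequality, and $t^{-C}$ is $O(t^{-\gamma})$ only if $C\ge\gamma$. Theorem~\ref{THM:Main} shows that no such condition is needed.

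We finally compare the probability estimates. For fixed $\delta$, Corollary~\ref{COR:Prob} contains the first assertion of~\cite[Corollary~2.3]{ERY}, which has $\gamma$ in place of $1-\alpha$. The second assertion there concerns $\delta=t^{-\nu}$ with $0<\nu<\min\big(\gamma,\frac{2\beta-d}{4\beta}\alpha\big)$. The decay exponent stated there and the one given by~\eqref{EQ:Prob} are, respectively,
\[
    \min\Big(\gamma-\nu,\ \big(1-\tfrac{d}{2\beta}\big)\alpha-2\nu\Big)
    \qquad\text{and}\qquad
    \min\Big(1-\alpha,\ \big(1-\tfrac{d}{2\beta}\big)\alpha-(2\beta-d)\nu\Big)\,.
\]
So that assertion also follows when $2\beta-d\le2$. When $2\beta-d>2$, it needs correction. Indeed, \eqref{EQ:Pointwise} and~\eqref{EQ:Z} give $\bar u\lesssim\rho^{-d}$, and therefore
\[
    \bbP\big(|X_t-\bx_*|\le t^{-\nu}\big)\lesssim\big(t^{-\nu}/\rho\big)^d+\chi\longrightarrow0
    \qquad\text{whenever }\nu>\frac{\alpha}{2\beta}\,.
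\]
For such $\nu$, the probability of $|X_t-\bx_*|>t^{-\nu}$ tends to one. The stated range includes such values if $2\beta-d>2$ and $\alpha$ is small; an example is $d=1$, $\beta=2$, $\alpha=1/4$, $\nu=1/12$. The discrepancy comes from the use in~\cite{ERY} of $D_\eps\ge b\delta^2$ outside $\cB_\delta(\bx_*)$, where~\ref{A3} gives $D_\eps\ge(b\delta^2)^\beta$. It does not affect the main theorem.

\section{Concluding remarks}
\label{SEC:Concl}

The convergence theorem of~\cite{ERY} follows from $D_\eps\ge\eps$, $\partial_tD_\eps=\eps'$ and the ordinary Poincar\'e inequality. The objective function determines where the equilibrium concentrates, but it plays no part in showing that the process follows that equilibrium. We do not claim that the exponent $1-\alpha$ is optimal under \ref{A1}--\ref{A3}. Like the original theorem, the result concerns the continuous-time model with $f_{\min}$ known and $\eps>0$; it does not address the discrete iteration or the unregularized diffusion.

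\appendix

\section{Poincar\'e inequality and classical solutions}
\label{SEC:App}

Let $g$ be a periodic $\cC^1$ function with average $m$ over $\Omega$. Then
\begin{equation}\label{EQ:Poincare}
    \lambda\int_\Omega(g-m)^2\,d\bx\le\int_\Omega|\nabla g|^2\,d\bx,\qquad\lambda=(2\pi/\ell_\Omega)^2\,.
\end{equation}
Indeed, if $\widehat g_k$, $k\in\mathbb Z^d$, are the coefficients of $g$ in the orthonormal Fourier basis, the two sides equal $\lambda\sum_{k\ne0}|\widehat g_k|^2$ and $\lambda\sum_{k\ne0}|k|^2|\widehat g_k|^2$.

We also recall why solutions of~\eqref{EQ:FP} are classical, a fact used tacitly in~\cite{ERY}. In terms of $w=D_\eps u$, the equation is
\[
    \partial_tw=D_\eps\Delta w+(\eps'/D_\eps)\,w\,.
\]
On each strip $\bbR^d\times[0,T]$ it is uniformly parabolic, with bounded H\"older continuous coefficients. Any such equation has a fundamental solution which, together with two space derivatives and one time derivative, is continuous and obeys Gaussian bounds for positive times. Its Cauchy problem with smooth periodic data has a periodic solution that is $\cC^{2,1}$ up to the initial time. See~\cite[Chapter~1]{Friedman} and~\cite[Chapter~IV]{LSU}.

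Integrating the fundamental solution against $D_\eps(\cdot,0)u_0$ produces a solution with $w\in\cC^{2,1}$ for $t>0$. To see that there is no other, take a smooth periodic $g$ and solve $\partial_t\psi+D_\eps\Delta\psi=0$ backward from $\psi(\cdot,T)=g$. Testing against $\psi$ shows that every weakly continuous probability solution satisfies $\int_\Omega g\,u(\cdot,T)\,d\bx=\int_\Omega\psi(\cdot,0)\,du_0$, which determines $u(\cdot,T)$. By It\^o's formula, the law of $X_T$ satisfies the same identity. No quantitative estimate from this theory enters Section~\ref{SEC:Theory}.

\end{document}
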